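# Sharp subdifferential estimates for perturbed distance functions under well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $d_S^J$ be the perturbed distance function of a closed set $S$ and a lower semicontinuous function $J$ in a Banach space of dimension at least two. We consider points $x\in S$ at which $d_S^J(x)=J(x)$ and the underlying minimization problem is well-posed. Wang, Li and Xu computed the Fréchet and proximal subdifferentials of $d_S^J$ at such points when the center Lipschitz constant of $J$ is less than one. We determine what remains true without that bound. The Fréchet formula holds for all well-posed problems if and only if the dual norm is locally uniformly rotund. In every space we find the best constant in its $\varepsilon$-version, $0\le\varepsilon<1$. A growth condition on the problem guarantees the proximal formula only if the growth is at least linear. Under growth of power type, we characterize the Hölder exponents that survive by a rotundity inequality for the dual norm. For proximal subgradients in the unit ball of a Hilbert space, under quadratic growth, the optimal remainder has order $4/3$.

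**Keywords** Perturbed distance function · Fréchet subdifferential · Proximal subdifferential · Hölder subdifferential · Well-posedness · Local uniform rotundity

**Mathematics Subject Classification (2020)** 49J52 · 46B20 · 49K40

## 1 Introduction

Throughout, $X$ is a real Banach space of dimension at least two, $S\subset X$ is nonempty and closed, and $J:S\to\mathbb R$ is lower semicontinuous. The associated perturbed distance function is

$$d_S^J(x)=\inf_{y\in S}\{\|x-y\|+J(y)\},\qquad x\in X. \tag{1.1}$$

The minimization problem in (1.1) is written $\min_J(x,S)$. It is *well-posed* if it has a unique solution to which all minimizing sequences converge. The points that solve their own problem form the set

$$S_0=\{x\in S\mid d_S^J(x)=J(x)\}. \tag{1.2}$$

The problem goes back to Baranger [1] and Bidaut [2]; see Cobzaş [5] for generic existence of solutions.

For $J\equiv0$, the Fréchet and proximal subdifferentials of (1.1) at a point of $S$ are the intersections of the corresponding normal cones with the dual unit ball $\mathbb B^*$ (see [4]). Wang, Li and Xu [16, Theorems 3.2 and 3.3] extended this to general $J$. Write $J+\delta_S$ for the extension of $J$ by $+\infty$. They proved that, for $x\in S_0$,

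$$\partial^F d_S^J(x)=\partial^F(J+\delta_S)(x)\cap\mathbb B^*, \tag{1.3}$$

$$\partial^P d_S^J(x)=\partial^P(J+\delta_S)(x)\cap\mathbb B^*, \tag{1.4}$$

provided that $\min_J(x,S)$ is well-posed and

$$|J(y)-J(x)|\le L\|y-x\|\quad\text{for all } y\in S \text{ near } x,\text{ with some } L<1. \tag{1.5}$$

Limiting subdifferentials were then studied in [13], and perturbed minimal time functions in [17]. Nam [14] and Nam and Cuong [15] treated general infimal convolutions under an analogue of (1.5). In particular, [14] covers Hölder subdifferentials. It also shows that, if the inequality in (1.5) holds on all of $S$, every $\varepsilon$-subgradient $p\in\mathbb B^*$ of $J+\delta_S$ at $x$ is an $\eta$-subgradient of $d_S^J$ with

$$\eta=\Big(1+\frac{2(1+\|p\|)}{1-L}\Big)\varepsilon. \tag{1.6}$$

Ivanov and Thibault [10,11] and Hantoute and Zakaryan [9] developed the calculus of infimal convolutions further, under various attainment and well-posedness assumptions. The general nonconvex versions of (1.3) and (1.4) known to us rely on a hypothesis that provides approximate solutions of $\min_J(z,S)$ within distance $O(\|z-x\|)$ of $x$. That control can be lost when $L=1$, and (1.6) blows up as $L\uparrow1$.

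Our aim is to determine what happens when well-posedness is kept and (1.5) is removed. The results, all for $x\in S_0$, are as follows.

- Formula (1.3) holds for all well-posed problems if and only if the dual norm is locally uniformly rotund (Corollary 3.1). Thus (1.5) is superfluous for (1.3) in Hilbert spaces and in $L^k$, $1<k<\infty$. More precisely, for $0\le\varepsilon<1$, Theorem 3.1 gives in every space the least $\eta$ that can replace (1.6) for all well-posed problems. For a unit functional on a Hilbert space it is $\sqrt{2\varepsilon}$.
- In every space, a prescribed growth rate of the problem at $x$ guarantees (1.4) if and only if the rate is at least linear (Theorem 3.2).
- Suppose that the problem is well-posed with growth of order $1+a$, and that a unit functional $p$ is a subgradient of $J+\delta_S$ with remainder of order $1+s$, where $a,s>0$. Theorem 3.3 characterizes, for every norm and every such $p$, the orders of remainder that are guaranteed for $d_S^J$. In a Hilbert space the best order is
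$$\frac{1+\max\{a,s\}}{1+a-\frac12\min\{a,s\}},$$
and no Banach space gives a higher order for all $p$ (Corollary 3.3).

The use of the geometry of the norm at points where a Lipschitz function has maximal slope goes back at least to Fitzpatrick [7]. See [12] for a recent application to eikonal equations. Those papers concern differentiability of the Lipschitz function itself, whereas we ask which subgradients it inherits from data given only on $S$.

## 2 Preliminaries

We denote the unit sphere of $X$ by $\Sigma$. It is connected because $\dim X\ge2$. A functional $q\in\mathbb B^*$ *norms* a vector $v\neq0$ if $\langle q,v\rangle=\|v\|$.

**Definition 2.1** Let $h:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$, and let $\varepsilon\ge0$ and $s>0$.

(1) The $\varepsilon$-Fréchet subdifferential of $h$ at $x$ is
$$\partial^F_\varepsilon h(x)=\Big\{p\in X^*\ \Big|\ \liminf_{y\to x}\frac{h(y)-h(x)-\langle p,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.$$

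(2) The $s$-Hölder subdifferential of $h$ at $x$ is
$$\partial^H_s h(x)=\Big\{p\in X^*\ \Big|\ \liminf_{y\to x}\frac{h(y)-h(x)-\langle p,y-x\rangle}{\|y-x\|^{1+s}}>-\infty\Big\}.$$

The Fréchet and proximal subdifferentials are $\partial^F=\partial^F_0$ and $\partial^P=\partial^H_1$.

By a *problem* we shall always mean a problem $\min_J(x,S)$ in the given space $X$ with $x\in S_0$.

**Definition 2.2** Let $\gamma:(0,\infty)\to(0,\infty)$. A problem is *well-posed with growth $\gamma$* if it is well-posed and
$$\|x-y\|+J(y)-J(x)\ge\gamma(\|y-x\|)\quad\text{for all } y\in S\setminus\{x\}\text{ near }x.$$
For $a\ge0$, it is *well-posed of order $1+a$* if this holds with $\gamma(r)=cr^{1+a}$ for some $c>0$.

A well-posed problem satisfying (1.5) is well-posed of order $1$.

The dual norm is *locally uniformly rotund* (LUR) at a unit functional $p$ if $q_n\in\mathbb B^*$ and $\|p+q_n\|\to2$ imply $\|q_n-p\|\to0$. It is LUR if this holds at every unit functional. By Šmulian's theorem (see [6]), $X$ is uniformly smooth if and only if $X^*$ is uniformly rotund, that is, $p_n,q_n\in\mathbb B^*$ and $\|p_n+q_n\|\to2$ imply $\|p_n-q_n\|\to0$.

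We use the Bishop–Phelps–Bollobás theorem [3] in sequential form: if $w_n\in\Sigma$, $q_n\in\mathbb B^*$ and $\langle q_n,w_n\rangle\to1$, then there are $u_n\in\Sigma$ and functionals $q_n'$ norming $u_n$ such that $\|u_n-w_n\|+\|q_n'-q_n\|\to0$.

For $p\in\mathbb B^*$ put
$$\varphi_p(v)=\|v\|-\langle p,v\rangle,\qquad v\in X.$$
This function is nonnegative, convex, positively homogeneous and $2$-Lipschitz. If $q$ norms $v$, then expanding both sides gives

$$\varphi_p(v)-\varphi_p(w)+\varphi_q(w)=\langle q-p,v-w\rangle\quad\text{for all } w\in X. \tag{2.1}$$

**Definition 2.3** Let $p\in\mathbb B^*$.

(1) For $\varepsilon>0$ put
$$b_p(\varepsilon)=\sup\Big(\{\varepsilon\}\cup\big\{\|q-p\|\ \big|\ q\text{ norms some }u\in\Sigma\text{ with }\varphi_p(u)<\varepsilon\big\}\Big).$$
For $\varepsilon\ge0$ put $\beta_p(\varepsilon)=\inf_{\varepsilon'>\varepsilon}b_p(\varepsilon')$.

(2) Let $1\le\kappa<\infty$ and $0<\lambda\le1$. Condition $R(\kappa,\lambda)$ holds at $p$ if there is $C\ge1$ such that

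$$\|q-p\|^\kappa\le C\big(\varphi_q(w)+\varphi_p(w)^\lambda\big)\quad\text{for all } q\in\mathbb B^*,\ w\in\Sigma. \tag{2.2}$$

*Remark 2.1* Since $\inf_\Sigma(\varphi_p+\varphi_q)=2-\|p+q\|$, condition $R(\kappa,1)$ is equivalent to

$$\|q-p\|^\kappa\le C(2-\|p+q\|)\quad\text{for all } q\in\mathbb B^*. \tag{2.3}$$

For $\|p\|=1$, this is local uniform rotundity of power type $\kappa$ at $p$. It implies $R(\kappa,\lambda)$ for every $\lambda$, because $\varphi_p\le2\varphi_p^\lambda$ on $\Sigma$. In turn, $R(\kappa,\lambda)$ at a unit functional $p$ implies that the dual norm is LUR at $p$. Indeed, if $\|p+q_n\|\to2$, apply (2.2) to vectors $w_n\in\Sigma$ with $\varphi_p(w_n)+\varphi_{q_n}(w_n)\to0$.

## 3 Subdifferentials of perturbed distance functions

We abbreviate $f=J+\delta_S$ and $d=d_S^J$. Let $x\in S_0$. Then $d$ is finite and $1$-Lipschitz, $d\le f$ and $d(x)=f(x)$. As in [14,16], it follows that

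$$\partial^F_\varepsilon d(x)\subset\partial^F_\varepsilon f(x),\qquad \partial^Fd(x)\subset\partial^Ff(x)\cap\mathbb B^*,\qquad \partial_s^Hd(x)\subset\partial^H_sf(x)\cap\mathbb B^*. \tag{3.1}$$

In all proofs we translate and subtract a constant, so that $x=0$ and $J(0)=0$. Given $p\in\mathbb B^*$, $y\in S$ and $z\in X$, set
$$g(y)=\|y\|+J(y),\qquad e(y)=\langle p,y\rangle-J(y),\qquad \Delta(z,y)=\langle p,z\rangle-\|z-y\|-J(y).$$
Then $g\ge0$, and the quantity to be estimated is

$$\langle p,z\rangle-d(z)=\sup_{y\in S}\Delta(z,y). \tag{3.2}$$

We have $g(y)+e(y)=\varphi_p(-y)$ and

$$\Delta(z,y)=e(y)-\varphi_p(z-y)=\varphi_p(-y)-\varphi_p(z-y)-g(y). \tag{3.3}$$

In particular,

$$\Delta(z,y)\le e(y)\qquad\text{and}\qquad\Delta(z,y)+g(y)\le2\|z\|. \tag{3.4}$$

The first lemma is essentially the argument of [14,16], in the present notation.

**Lemma 3.1** *Let $x\in S_0$ and let $\min_J(x,S)$ be well-posed.*

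(1) *With the normalization above, for every $\rho>0$ there is $t_0\in(0,1)$ such that $\|z\|<t_0$ and $\Delta(z,y)>0$ imply $0<\|y\|<\rho$.*

(2) *If the problem is well-posed of order $1$, then the last two inclusions in (3.1) are equalities.*

(3) *If $\partial^Ff(x)$ contains some $p$ with $\|p\|<1$, then the problem is well-posed of order $1$.*

*Proof* (1) By well-posedness, $\inf\{g(y)\mid y\in S,\ \|y\|\ge\rho\}>0$. Choose $2t_0$ below this infimum and use (3.4). The case $y=0$ is excluded because $e(0)=0$.

(2) Let $p\in\mathbb B^*$ satisfy $e(y)\le\omega(\|y\|)$ near $0$. Here $\omega(r)=\varepsilon r$ with arbitrary $\varepsilon>0$ in the Fréchet case, and $\omega(r)=\sigma r^{1+s}$ with some $\sigma>0$ in the Hölder case. If $z$ is small and $\Delta(z,y)>0$, then (1) and (3.4) give $c\|y\|\le2\|z\|$, and hence $\Delta(z,y)\le\omega(2\|z\|/c)$. Now apply (3.2).

(3) For $y\in S$ near $0$ we have $g(y)=\varphi_p(-y)-e(y)\ge\frac12(1-\|p\|)\|y\|$. □

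So a well-posed problem can violate (1.3) or (1.4) only through functionals of norm one. The next lemma supplies the counterexamples in our sharpness proofs.

**Lemma 3.2** *Let $y_n\to0$ and $0<g_n\le\|y_n\|$. There is an infinite set $N$ of indices such that the formulas*
$$S=\{0\}\cup\{y_n\mid n\in N\},\qquad J(0)=0,\qquad J(y_n)=g_n-\|y_n\|$$
*define a compact set $S$ and a $1$-Lipschitz function $J$. Moreover $S_0=S$, the problem $\min_J(0,S)$ is well-posed, and $g(y_n)=g_n$ for $n\in N$.*

*Proof* Choose $N$ so that $\|y_j\|\le g_n/2$ whenever $n,j\in N$ and $j>n$. The chosen points are distinct, and for such $n,j$,
$$|J(y_n)-J(y_j)|\le\|y_n\|-g_n+\|y_j\|\le\|y_n\|-\|y_j\|\le\|y_n-y_j\|.$$
Also $|J(y_n)|\le\|y_n\|$. Hence $J$ is $1$-Lipschitz, which gives $S_0=S$. Outside any neighborhood of $0$ the set $S$ is finite and $g$ is positive. This gives well-posedness. □

We call $\min_J(0,S)$ the *test problem* of $(y_n,g_n)$. Whenever it is used, $n$ is understood to run through $N$.

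### 3.1 The Fréchet case

The following inequality takes the place of the bound $\|y\|=O(\|z\|)$ used in Lemma 3.1(2).

**Lemma 3.3** *For $p\in\mathbb B^*$, $\varepsilon>0$ and $v,z\in X$,*
$$\min\{\varphi_p(v),\varepsilon\|v\|\}-\varphi_p(v+z)\le b_p(\varepsilon)\|z\|.$$

*Proof* Put $v_\tau=v+\tau z$. Let $\tau_0$ be the largest element of the compact set
$$\{0\}\cup\{\tau\in[0,1]\mid\varphi_p(v_\tau)\ge\varepsilon\|v_\tau\|\}.$$
Then

$$\min\{\varphi_p(v),\varepsilon\|v\|\}\le\varphi_p(v_{\tau_0})+\varepsilon\tau_0\|z\|. \tag{3.5}$$

This is obvious if $\tau_0=0$. Otherwise it follows from $\|v\|\le\|v_{\tau_0}\|+\tau_0\|z\|$.

For $\tau_0<\tau\le1$ we have $\varphi_p(v_\tau)<\varepsilon\|v_\tau\|$. Thus $v_\tau\ne0$, and any $q$ norming $v_\tau$ satisfies $\|q-p\|\le b_p(\varepsilon)$. By (2.1),
$$\varphi_p(v_\tau)-\varphi_p(v_1)\le b_p(\varepsilon)(1-\tau)\|z\|.$$
This also holds at $\tau=\tau_0$, by continuity if $\tau_0<1$ and trivially if $\tau_0=1$. Add it to (3.5) and use $\varepsilon\le b_p(\varepsilon)$. □

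**Lemma 3.4** *Let $p\in\mathbb B^*$.*

(1) *If $\|p\|<1$, then $\beta_p(0)=0$. If $\|p\|=1$, then $\beta_p(0)=0$ if and only if the dual norm is LUR at $p$.*

(2) *$X$ is uniformly smooth if and only if $\sup_{q\in\mathbb B^*}\beta_q(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

(3) *If $X$ is a Hilbert space and $0\le\varepsilon<1$, then $\beta_p(\varepsilon)\le\sqrt{2\varepsilon}$, with equality when $\|p\|=1$.*

*Proof* If $q$ norms $u\in\Sigma$ and $\varphi_p(u)<\varepsilon$, then $\|p+q\|>2-\varepsilon$. For $\|p\|<1$ this is impossible when $\varepsilon$ is small. The same inequality shows that the rotundity properties in (1) and (2) imply the stated properties of $\beta$.

For the converses, let $p_n,q_n\in\mathbb B^*$ satisfy $\|p_n+q_n\|\to2$. Choose $w_n\in\Sigma$ with $\langle p_n,w_n\rangle\to1$ and $\langle q_n,w_n\rangle\to1$. Take $u_n,q_n'$ from the Bishop–Phelps–Bollobás theorem. Then $\varphi_{p_n}(u_n)\to0$, so for every $\varepsilon>0$,
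$$\limsup_n\|q_n-p_n\|=\limsup_n\|q_n'-p_n\|\le\sup_n b_{p_n}(\varepsilon)\le\sup_{q\in\mathbb B^*}\beta_q(\varepsilon).$$
Letting $\varepsilon\downarrow0$ finishes (2). The first inequality, with $p_n=p$, finishes (1).

In a Hilbert space, $u\in\Sigma$ is normed only by itself, and
$$\|u-p\|^2=2\varphi_p(u)-(1-\|p\|^2).$$
Moreover $\varphi_p(\Sigma)=[0,2]$ when $\|p\|=1$. Since $\varepsilon'\le\sqrt{2\varepsilon'}$ for $0<\varepsilon'\le2$, assertion (3) follows. □

**Theorem 3.1** *Let $p\in\mathbb B^*$ and $0\le\varepsilon<1$.*

(1) *If $x\in S_0$, $\min_J(x,S)$ is well-posed and $p\in\partial^F_\varepsilon(J+\delta_S)(x)$, then*
$$p\in\partial^F_{\beta_p(\varepsilon)}d_S^J(x).$$

(2) *Let $0\le\eta<\beta_p(\varepsilon)$, and let $\gamma:(0,\infty)\to(0,\infty)$ satisfy $\liminf_{r\downarrow0}\gamma(r)/r=0$. Then there is a problem $\min_J(0,S)$, well-posed with growth $\gamma$, with $S$ compact and $J$ $1$-Lipschitz, such that*
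$$p\in\partial^F_\varepsilon(J+\delta_S)(0)\setminus\partial^F_\eta d_S^J(0).$$

*Proof* (1) Fix $\varepsilon'>\varepsilon$. Choose $\rho>0$ such that $e(y)\le\varepsilon'\|y\|$ for all $y\in S$ with $\|y\|<\rho$, and take $t_0$ from Lemma 3.1(1). Let $\|z\|<t_0$ and $\Delta(z,y)>0$. Since $\|y\|<\rho$ and $g(y)\ge0$,
$$e(y)\le\min\{\varphi_p(-y),\varepsilon'\|y\|\}.$$
By (3.3) and Lemma 3.3 with $v=-y$, we get $\Delta(z,y)\le b_p(\varepsilon')\|z\|$. In view of (3.2),
$$\liminf_{z\to0}\frac{d(z)-\langle p,z\rangle}{\|z\|}\ge-b_p(\varepsilon').$$
As $\varepsilon'>\varepsilon$ was arbitrary, the assertion follows.

(2) Suppose first that $\eta<\varepsilon$. Choose $u\in\Sigma\cap\ker p$ and positive numbers $r_n\to0$ with $\gamma(r_n)\le(1-\varepsilon)r_n$. The test problem of $y_n=r_nu$, $g_n=(1-\varepsilon)r_n$ has growth $\gamma$ and satisfies $e(y_n)=\varepsilon\|y_n\|$. Thus $p\in\partial_\varepsilon^Ff(0)\setminus\partial^F_\eta f(0)$, and (3.1) applies.

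Now suppose that $\eta\ge\varepsilon$, and fix $\eta'$ with $\eta<\eta'<\beta_p(\varepsilon)$. For all large $n\ge2$,
$$\varepsilon+1/n<\eta'<b_p(\varepsilon+1/n).$$
Hence there are $u_n,h_n\in\Sigma$ and $q_n$ norming $u_n$ such that
$$\varphi_p(u_n)<\varepsilon+1/n,\qquad\langle q_n-p,h_n\rangle>\eta'.$$
Put $v_n=u_n+h_n/n$. By (2.1) and the Lipschitz property of $\varphi_p$,

$$\varphi_p(v_n)-\varphi_p(u_n)\ge\eta'/n,\qquad\varphi_p(v_n)\le\varepsilon+3/n. \tag{3.6}$$

The assumption on $\gamma$ lets us choose $r_n\in(0,1/n)$ with $\gamma(r_n\|v_n\|)\le r_n/n^2$. Set
$$y_n=-r_nv_n,\qquad g_n=r_n/n^2,\qquad z_n=-r_nh_n/n.$$
Then $g_n\le\|y_n\|$, and the test problem has growth $\gamma$. Since $e(y_n)\le r_n\varphi_p(v_n)$ and $\|v_n\|\to1$, (3.6) gives $p\in\partial^F_\varepsilon f(0)$.

On the other hand $z_n-y_n=r_nu_n$, so (3.3) and (3.6) give
$$\Delta(z_n,y_n)\ge\frac{r_n\eta'}{n}-\frac{r_n}{n^2}=\Big(\eta'-\frac1n\Big)\|z_n\|.$$
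Since $0\neq z_n\to0$, (3.2) shows that $p\notin\partial^F_\eta d(0)$. □

Theorem 3.1, Lemma 3.4 and (3.1) immediately yield the next two corollaries.

**Corollary 3.1** *Let $\gamma$ be as in Theorem 3.1(2). The following are equivalent.*

(1) *The dual norm is LUR.*

(2) *Formula (1.3) holds for all $S$, $J$ and $x\in S_0$ such that $\min_J(x,S)$ is well-posed.*

(3) *Formula (1.3) holds for every problem that is well-posed with growth $\gamma$ and has $S$ compact and $J$ $1$-Lipschitz.*

**Corollary 3.2** *The space $X$ is uniformly smooth if and only if for every $\eta>0$ there is $\varepsilon>0$ such that*
$$\partial^F_\varepsilon(J+\delta_S)(x)\cap\mathbb B^*\subset\partial^F_\eta d_S^J(x)$$
*for all well-posed problems. If $X$ is a Hilbert space and $0\le\varepsilon<1$, the least $\eta\ge0$ for which this inclusion holds for all well-posed problems is $\sqrt{2\varepsilon}$.*

### 3.2 The proximal and Hölder case

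In contrast with Corollary 3.1, no assumption on the norm can replace linear growth in (1.4), which is the case $s=1$ of the next theorem.

**Theorem 3.2** *Let $s>0$ and $\gamma:(0,\infty)\to(0,\infty)$. The equality*
$$\partial^H_sd_S^J(x)=\partial_s^H(J+\delta_S)(x)\cap\mathbb B^*$$
*holds for all problems that are well-posed with growth $\gamma$ if and only if $\liminf_{r\downarrow0}\gamma(r)/r>0$.*

*Proof* Sufficiency is Lemma 3.1(2). Suppose that the lower limit is $0$, and let $p$ be a unit functional attaining its norm. The set $\{w\in\Sigma\mid\varphi_p(w)=0\}$ is a nonempty closed proper subset of the connected set $\Sigma$, so it is not relatively open. Hence there are $w,v_n\in\Sigma$ with
$$\varphi_p(w)=0,\qquad v_n\to w,\qquad\alpha_n:=\varphi_p(v_n)\in(0,1].$$
Choose positive $r_n\to0$ with $\gamma(r_n)+r_n^{1+s}\le\alpha_nr_n$, and put
$$y_n=-r_nv_n,\qquad g_n=\alpha_nr_n-r_n^{1+s},\qquad z_n=r_n(w-v_n).$$
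The test problem has growth $\gamma$ and $e(y_n)=\|y_n\|^{1+s}$, so $p\in\partial^H_sf(0)$. By (3.3), $\Delta(z_n,y_n)=r_n^{1+s}$, while $0<\|z_n\|=o(r_n)$. Therefore $p\notin\partial_s^Hd(0)$. □

To measure the loss in the exponent, we need two facts about condition $R(\kappa,\lambda)$.

**Lemma 3.5** *Let $\|p\|=1$ and $0<\lambda\le1$.*

(1) *Condition $R(1,\lambda)$ fails at $p$.*

(2) *If $\kappa>1$, $R(\kappa,\lambda)$ holds at $p$, and $p$ norms $w$, then*
$$\|w+h\|+\|w-h\|-2\|w\|=O\big(\|h\|^{\kappa/(\kappa-1)}\big)\quad\text{as } h\to0.$$

*Proof* (1) Suppose that (2.2) holds with $\kappa=1$. Let $v,w\in\Sigma$ satisfy $\|v-w\|\le1/C$, and let $q$ norm $v$. By (2.1) and (2.2),

$$\varphi_p(v)\le\psi(\varphi_p(w)),\qquad\text{where }\psi(t)=t+t^\lambda. \tag{3.7}$$

Given $w\in\Sigma$, choose $h\in\Sigma$ in the kernel of a functional norming $w$. For all scalars $\alpha,\alpha'$,
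$$\|\alpha w+\alpha'h\|\ge\max\{|\alpha|,|\alpha'|-|\alpha|\}\ge(|\alpha|+|\alpha'|)/3.$$
So the polygonal path from $w$ through $h$ to $-w$, whose length is at most $4$, lies in $\{\|\cdot\|\ge1/3\}$. Radial projection onto $\Sigma$ is $6$-Lipschitz on that set. Thus $w$ and $-w$ are joined in $\Sigma$ by a path of length at most $24$.

Applying (3.7) along this path $j=\lceil24C\rceil$ times, we obtain
$$2-\varphi_p(w)=\varphi_p(-w)\le\psi^{\circ j}(\varphi_p(w)),$$
where $\psi^{\circ j}$ is the $j$-th iterate of $\psi$. This is impossible, since $\inf_\Sigma\varphi_p=0$ and $\psi^{\circ j}(t)\to0$ as $t\downarrow0$.

(2) We may assume that $w\in\Sigma$ and $\|h\|<1$. Let $q$ norm $w+h$. Since $\varphi_p(w)=0$, (2.1) gives
$$\varphi_p(w+h)+\varphi_q(w)\le\|q-p\|\,\|h\|.$$
Then (2.2) gives $\|q-p\|\le(C\|h\|)^{1/(\kappa-1)}$, and so $\varphi_p(w+h)=O(\|h\|^{\kappa/(\kappa-1)})$. Add the estimates for $h$ and $-h$. □

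Fix $a,s>0$ and put $m=\min\{a,s\}$ and $M=\max\{a,s\}$. For $1\le\kappa\le\infty$ define $\theta_\kappa$ by

$$1+\theta_\kappa=\frac{1+M}{1+a-m/\kappa}. \tag{3.8}$$

The map $\kappa\mapsto\theta_\kappa$ is continuous and strictly decreasing, with
$$\theta_1=\frac{s}{1+a-m},\qquad\theta_\infty=\frac{s-m}{1+a}.$$
The cases in the next theorem therefore cover every $\theta>0$.

**Theorem 3.3** *Let $\|p\|=1$ and $a,s,\theta>0$. Consider the statement*

$$p\in\partial^H_s(J+\delta_S)(x)\ \Longrightarrow\ p\in\partial^H_\theta d_S^J(x)\quad\text{for all problems well-posed of order }1+a. \tag{3.9}$$

(1) *If $\theta\le\theta_\infty$, then (3.9) is true.*

(2) *If $\theta=\theta_\kappa$ with $1\le\kappa<\infty$, then (3.9) is true if and only if $R(\kappa,m/s)$ holds at $p$. For $a\ge s$, this is the rotundity inequality (2.3).*

(3) *If $\theta\ge\theta_1$, then (3.9) is false.*

*Proof* For the positive assertions, take a problem well-posed of order $1+a$ with $p\in\partial^H_sf(0)$. There are $c,\sigma>0$ and $\rho\in(0,1)$ such that

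$$g(y)\ge c\|y\|^{1+a},\qquad e(y)\le\sigma\|y\|^{1+s}\qquad\text{for } y\in S,\ \|y\|<\rho. \tag{3.10}$$

Take $t_0$ from Lemma 3.1(1). Let $z\in X$ and $y\in S$ satisfy $0<t:=\|z\|<t_0$ and $\Delta:=\Delta(z,y)>0$. Then $0<r:=\|y\|<\rho$. By (3.2), it suffices to prove $\Delta=O(t^{1+\theta})$ with a constant independent of $z$ and $y$.

(1) Here $\theta_\infty>0$, so $M=s$. By (3.4) and (3.10), $cr^{1+a}\le2t$ and $\Delta\le\sigma r^{1+s}$. Hence $\Delta=O(t^{1+\theta_\infty})$.

(2) Put
$$\lambda=m/s,\qquad\nu=1+m-m/\kappa,\qquad D=1+a-m/\kappa.$$

*Sufficiency.* Assume (2.2), and let $K=C\max\{2,(2\sigma)^\lambda\}$.

Suppose first that $t\ge r^\nu/(2K)$. Then
$$\Delta\le\sigma r^{1+s}\le\sigma(2Kt)^{(1+s)/\nu}.$$
Since $1+s\ge\nu$ and $a-m\ge0$,
$$\frac{1+s}{\nu}\ge\frac{1+s+(a-m)}{\nu+(a-m)}=\frac{1+M}{D}=1+\theta.$$
As $t<1$, this gives the required estimate.

Suppose now that $t<r^\nu/(2K)$. Then $t<r/2$, so $\|z-y\|\ge r/2$. Let $q$ norm $-y$, and put $\xi=\|q-p\|$ and $w=(z-y)/\|z-y\|$. By (2.1) and (3.3),

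$$\Delta+g(y)+\varphi_q(z-y)=\langle p-q,z\rangle\le\xi t. \tag{3.11}$$

Hence $\varphi_q(w)\le2\xi t/r$. Also $\varphi_p(z-y)\le e(y)$ by (3.3), so $\varphi_p(w)\le2\sigma r^s$. Substituting these bounds in (2.2), we get
$$\xi^\kappa\le K\Big(\frac{\xi t}{r}+r^m\Big)\le\frac12\,\xi\, r^{m-m/\kappa}+Kr^m.$$
Thus $E=\xi r^{-m/\kappa}$ satisfies $E^\kappa\le E/2+K$. Either $E\le1$ or $E\le E^\kappa$, and in both cases $E\le2K$. Now (3.10) and (3.11) give
$$\Delta+cr^{1+a}\le2Kr^{m/\kappa}t.$$
In particular $r\le(2Kt/c)^{1/D}$. Therefore
$$\Delta\le\sigma r^{1+s}=O\big(t^{(1+s)/D}\big)\qquad\text{and}\qquad\Delta\le2Kr^{m/\kappa}t=O\big(t^{(1+a)/D}\big).$$
One of these two exponents equals $(1+M)/D=1+\theta$.

*Necessity.* Suppose that $R(\kappa,\lambda)$ fails at $p$. For every $n$ there are $q_n\in\mathbb B^*$ and $w_n\in\Sigma$ such that $\xi_n=\|q_n-p\|$ satisfies
$$\xi_n^\kappa>n\big(\varphi_{q_n}(w_n)+\varphi_p(w_n)^\lambda\big).$$
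Define $r_n>0$ by $r_n^m=\xi_n^\kappa/n$. Since $\xi_n\le2$, we have $r_n\to0$, and we consider only those $n$ with $r_n<1$. Then
$$\varphi_{q_n}(w_n)\le r_n^m,\qquad\varphi_p(w_n)\le r_n^s.$$
Choose $h_n\in\Sigma$ with $\langle q_n-p,h_n\rangle\ge\xi_n/2$. For $\tau\ge0$,
$$\varphi_p(w_n+\tau h_n)\ge\langle q_n-p,w_n+\tau h_n\rangle\ge-r_n^m+\tau\xi_n/2.$$
At $\tau=8r_n^m/\xi_n$ the right side equals $3r_n^m\ge r_n^a+2r_n^s$. By the intermediate value theorem there is $v_n=w_n+\tau_nh_n$ with

$$\varphi_p(v_n)=r_n^a+2r_n^s,\qquad0<\tau_n\le\frac{8r_n^m}{\xi_n}=8n^{-1/\kappa}r_n^{m-m/\kappa}. \tag{3.12}$$

In particular $\|v_n\|\to1$.

Put $y_n=-r_nv_n$ and $g_n=r_n^{1+a}$, so that $g_n\le\|y_n\|$ for large $n$. The resulting test problem is well-posed of order $1+a$. Moreover $e(y_n)=2r_n^{1+s}$, so $p\in\partial^H_sf(0)$. Define
$$\ell_n=\frac{r_n^a+r_n^M}{r_n^a+r_n^s},\qquad z_n=\ell_nr_n(w_n-v_n).$$
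Then $0<\ell_n\le\min\{1,2r_n^{a-m}\}$ and
$$z_n-y_n=r_n\big((1-\ell_n)v_n+\ell_nw_n\big).$$
By (3.3) and the convexity of $\varphi_p$,
$$\Delta(z_n,y_n)\ge r_n\ell_n\big(\varphi_p(v_n)-\varphi_p(w_n)\big)-g_n\ge r_n\ell_n(r_n^a+r_n^s)-r_n^{1+a}=r_n^{1+M}.$$
On the other hand, (3.12) gives $0<\|z_n\|\le16n^{-1/\kappa}r_n^D$. Since $D(1+\theta)=1+M$,
$$\frac{\langle p,z_n\rangle-d(z_n)}{\|z_n\|^{1+\theta}}\ge\Big(\frac{n^{1/\kappa}}{16}\Big)^{1+\theta}\to\infty.$$
Hence $p\notin\partial^H_\theta d(0)$.

(3) For $\theta=\theta_1$, combine (2) with Lemma 3.5(1). For $\theta>\theta_1$, use $\partial^H_\theta d(x)\subset\partial^H_{\theta_1}d(x)$. □

**Corollary 3.3** *Let $a,s,\theta>0$, let $\theta_\kappa$ be given by (3.8), and consider the statement*

$$\partial^H_s(J+\delta_S)(x)\cap\mathbb B^*\subset\partial^H_\theta d_S^J(x)\quad\text{for all problems well-posed of order }1+a. \tag{3.13}$$

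(1) *In every space $X$, (3.13) implies $\theta\le\theta_2$.*

(2) *If $X$ is a Hilbert space, (3.13) holds if and only if $\theta\le\theta_2$.*

(3) *If $X=L^k(\mu)$ with $1<k<\infty$, (3.13) holds if and only if $\theta\le\theta_{\kappa_0}$, where $\kappa_0=\max\{2,k/(k-1)\}$.*

(4) *If the dual norm is not LUR, (3.13) holds if and only if $\theta\le\theta_\infty$.*

*Proof* Since $\theta_\kappa\le s$ for all $\kappa$, Lemma 3.1(2) and (3) cover the functionals of norm less than one in all the positive assertions. It remains to consider unit functionals.

(1) Suppose that (3.13) holds with $\theta>\theta_2$. After decreasing $\theta$, we may assume that $\theta=\theta_\kappa$ with $1<\kappa<2$. By Theorem 3.3(2) and Lemma 3.5(2),

$$\|w+h\|+\|w-h\|-2\|w\|=o(\|h\|^2)\quad\text{as }h\to0,\text{ for every } w\ne0. \tag{3.14}$$

Take linearly independent vectors $u,v$ and $T>0$ with $\|u\pm Tv\|>\|u\|+1$. The function $\tau\mapsto\|u+\tau v\|-\tau^2/T^2$ attains its minimum over $[-T,T]$ at an interior point $\tau_0$. For $w=u+\tau_0v\ne0$ and small $\tau$, this gives
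$$\|w+\tau v\|+\|w-\tau v\|-2\|w\|\ge2\tau^2/T^2,$$
contradicting (3.14).

(2) The parallelogram law gives (2.3) with $\kappa=2$. Apply Remark 2.1, Theorem 3.3(2) and assertion (1).

(3) The dual space $L^{k/(k-1)}(\mu)$ has modulus of convexity of power type $\kappa_0$ (see [8]). That is, (2.3) holds with $\kappa=\kappa_0$ at every unit functional. This gives sufficiency as in (2).

For $k\ge2$, necessity is (1). Let $k<2$, and suppose that (3.13) holds with $\theta>\theta_{\kappa_0}$. We may assume that $\theta=\theta_\kappa$ with $1<\kappa<\kappa_0$. Since $\dim X\ge2$, there are disjointly supported $w,h\in\Sigma$, and
$$\|w\pm\tau h\|=(1+|\tau|^k)^{1/k}.$$
Theorem 3.3(2) and Lemma 3.5(2) force $\kappa/(\kappa-1)\le k$. This means $\kappa\ge\kappa_0$, a contradiction.

(4) By Remark 2.1, there is a unit functional at which every condition $R(\kappa,\lambda)$ fails. Apply Theorem 3.3. □

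*Remark 3.1* Well-posedness alone guarantees no Hölder exponent. Indeed, $\theta_1\to0$ as $a\to\infty$. So by Theorem 3.3(3), for every unit functional $p$ and all $s,\theta>0$ there is a well-posed problem with $p\in\partial^H_sf(x)\setminus\partial^H_\theta d(x)$.

Nor can well-posedness be omitted from Corollary 3.1(2). Take $S=\{0,v\}$ with $v\neq0$, $J(0)=0$ and $J(v)=-\|v\|$. Then $0\in S_0$ and $0\in\partial^Ff(0)$. However, $d(tv)=-t\|v\|$ for $0\le t\le1$, so $0\notin\partial^Fd(0)$.

For $a=s=1$, Corollary 3.3(2) gives the order $1+\theta_2=4/3$. This order already occurs for a convex set in the plane and a quadratic polynomial.

*Example 3.1* In the Euclidean plane let
$$S=\{(y_1,y_2)\mid|y_1|^{3/2}\le y_2\le1\},\qquad J(y)=y_1-\frac{y_1^2}{12},\qquad p=(1,0).$$
On $S$ we have $\|y\|\le\sqrt2\,y_2^{2/3}$, and hence $y_2^2\ge\|y\|^3/3$. For $y\in S\setminus\{0\}$ it follows that
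$$\|y\|+J(y)\ge\frac{y_2^2}{\|y\|+|y_1|}-\frac{y_1^2}{12}\ge\frac{\|y\|^2}{12}.$$
Thus $0\in S_0$, and $\min_J(0,S)$ is well-posed of order $2$. Condition (1.5) fails, since $|J(y)|/\|y\|\to1$ as $y\to0$ along the boundary of $S$.

The normal cone of $S$ at $0$ is $\{0\}\times(-\infty,0]$, so
$$\partial^Ff(0)\cap\mathbb B^*=\partial^Pf(0)\cap\mathbb B^*=\{p\}.$$
Corollaries 3.1 and 3.3 give
$$\partial^Fd_S^J(0)=\partial^H_{1/3}d_S^J(0)=\{p\}.$$
For $0<t\le1$ and $z=(0,t)$, testing (1.1) with $y=(-t^{2/3},t)\in S$ yields
$$d_S^J(z)-\langle p,z\rangle\le-\frac{t^{4/3}}{12}.$$
Therefore $\partial^H_\theta d_S^J(0)=\emptyset$ for every $\theta>1/3$. In particular, (1.3) holds here and (1.4) fails.
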